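# A minimax analysis of the conditional mean-variance portfolio selection

Claude

*Autonomous unpublished manuscript*

**Summary:** Ottucsák and Vajda evaluate a long-only portfolio in each period by its conditional mean minus $\lambda$ times its conditional variance. We ask how far guarantees for this utility can be made uniform over stationary and ergodic markets, when $\lambda>0$ and the price relatives lie in an interval of length $2\rho$. The worst-case regret per period against the best constant portfolio does not tend to zero. With $d\ge6$ assets its minimax value is asymptotically between $\frac5{18}\lambda\rho^2$ and $c^*\lambda\rho^2$, where
$$c^*=3\left(1-2\sin\frac{\pi}{18}\right)^2-1=0.27806\ldots,$$
and $c^*$ is exact in the limit $d\to\infty$. If $\lambda\rho\le1$ and the strategy must also be asymptotically optimal on each stationary and ergodic market, then the best constant is exactly $1/2$ for every $d\ge2$. In this range universal consistency and minimax optimality are therefore incompatible.

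*Key words and phrases:* sequential investment, mean-variance investment, conditional variance, minimax regret, universal consistency

## 1 Introduction

Ottucsák and Vajda [11] carried the mean-variance criterion of Markowitz [10] over to stationary and ergodic markets. Their Markowitz-type investor maximizes, in each period, the conditional mean of the return minus $\lambda$ times its conditional variance. They give a lower bound on the growth rate of this investor, and the same bound for a kernel-based strategy that does not know the distribution. Both statements are asymptotic and concern one market at a time.

For the logarithmic utility more is possible. The strategies of Algoet [1] and of Györfi, Lugosi and Udina [7] are asymptotically optimal on each stationary and ergodic market. Cover's strategy [5] is within $O(d\log n/n)$ per period of the best constant portfolio, uniformly over all markets. Dividing the capital between the two gives both guarantees at once. It is natural to ask whether the results of [11] can be improved in the same way.

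We show that they cannot, and we measure the obstruction. Conditional variance is not observed: a sequence that looks random up to time $n$ may be predictable, and hence riskless, under the true distribution. For price relatives in an interval of length $2\rho$ we prove the following.

* For $d\ge6$, the minimax regret per period against constant portfolios is asymptotically between $0.2777\,\lambda\rho^2$ and $0.2781\,\lambda\rho^2$. The constant tends to $c^*$ as $d\to\infty$. An explicit strategy attains $c^*$ without any stationarity assumption.
* If $\lambda\rho\le1$, the best constant among universally consistent strategies is exactly $1/2$. The strategy attaining it also has the growth rate of the Markowitz-type investor.

The closest earlier lower bound we know is that of Even-Dar, Kearns and Wortman [6]. They show that vanishing regret is impossible on adversarial sequences for the Sharpe ratio and for the mean minus the standard deviation of the *realized* rewards. Mannor, Tsitsiklis and Yu [9] find a related impossibility under sample path constraints. In these works the criterion is observable, and they do not give the minimax values studied here. Warmuth and Kuzmin [14] obtain vanishing regret for variance when a covariance matrix is revealed in each period. Without that information the problem is one of partial monitoring, where Rustichini [12] restores vanishing regret by weakening the benchmark. We keep the true benchmark and compute the regret.

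Our strategies use the exponentiated gradient method of Helmbold, Schapire, Singer and Warmuth [8]; see also [4]. The consistent strategy writes the variance as a minimum over an auxiliary variable. This is a classical device, and Uziel and El-Yaniv [13] use its analogue for conditional value at risk in ergodic markets. Imitating an i.i.d. sequence by a long random periodic one is also standard. The main new ingredient is a sharp variance inequality, Lemma 7.3, together with the markets that are extremal for it.

Sections 2 and 3 fix the model and the criteria. Section 4 gives the minimax bounds, Section 5 treats consistent strategies, and Section 6 lists numerical values. Section 7 contains the proofs.

## 2 Setup, the market model

There are $d\ge2$ assets. The market vector $\mathbf X_t$ contains their price relatives in period $t$. As in [11], all markets satisfy
$$a\le X_t^{(j)}\le 1/a,\qquad j=1,\dots,d, \tag{2.1}$$
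where $0<a<1$ is fixed. We assume that the investor knows $a$. Put
$$\bar x=\frac{1/a+a}{2},\qquad \rho=\frac{1/a-a}2,\qquad \xi_t^{(j)}=\frac{X_t^{(j)}-\bar x}{\rho}\in[-1,1].$$

Portfolios belong to the simplex $\Delta_d$, whose vertices are $\mathbf e_1,\dots,\mathbf e_d$. A strategy $\mathbf B$ selects $\mathbf b_t\in\Delta_d$ as a measurable function of $\mathbf X_1^{t-1}=(\mathbf X_1,\dots,\mathbf X_{t-1})$. Its wealth is $S_n(\mathbf B)=\prod_{t\le n}\langle\mathbf b_t,\mathbf X_t\rangle$. We write $\mathbb E_t$ and $\operatorname{Var}_t$ for the conditional mean and variance given $\mathbf X_1^{t-1}$.

## 3 The Markowitz-type utility and its regret

### 3.1 The Markowitz-type utility

Fix $\lambda>0$. The conditional expected utility of [11] is
$$u_t(\mathbf b)=\mathbb E_t\langle\mathbf b,\mathbf X_t\rangle-\lambda\operatorname{Var}_t\langle\mathbf b,\mathbf X_t\rangle
=\bar x+\rho\,\mathbb E_t\langle\mathbf b,\xi_t\rangle-\lambda\rho^2\operatorname{Var}_t\langle\mathbf b,\xi_t\rangle .$$
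The Markowitz-type strategy $\mathbf B^*_\lambda$ knows the distribution and chooses a maximizer $\mathbf b_t^*$ of $u_t$.

### 3.2 Consistency and regret

Define the gap and the regret of a strategy by
$$G_n(\mathbf B)=\frac1n\sum_{t=1}^n\big(u_t(\mathbf b_t^*)-u_t(\mathbf b_t)\big),\qquad
R_n(\mathbf B)=\max_{\mathbf b\in\Delta_d}\frac1n\sum_{t=1}^n\big(u_t(\mathbf b)-u_t(\mathbf b_t)\big).$$
Clearly $R_n\le G_n$. We call $\mathbf B$ *universally consistent* if $G_n(\mathbf B)\to0$ almost surely on every stationary and ergodic market. Its *worst-case regret* is
$$\bar R_n(\mathbf B)=\sup\mathbb E R_n(\mathbf B),$$
where the supremum runs over the stationary and ergodic markets satisfying (2.1). The worst market may depend on $n$.

### 3.3 Why the regret does not vanish: an intuitive argument

Suppose that $\xi_t^{(1)}$ and $\xi_t^{(2)}$ look like independent fair signs, but one of them follows a fixed pattern. That asset has no conditional variance, and the investor cannot tell which asset it is. Averaged over the two possibilities, the investor pays an unnecessary risk penalty of
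$$\lambda\rho^2\,\frac{(b^{(1)})^2+(b^{(2)})^2}2\ge\frac{\lambda\rho^2}4 .$$
With more assets, a market does more harm by making only the direction of one asset predictable and leaving the size of its move random. The next section identifies the largest possible loss.

## 4 The minimax regret

Let
$$f(x)=\frac{x(1-x)(2-x)}{1+x},\qquad \theta=2\sin\frac\pi{18}=0.347296\ldots$$
The triple angle formula gives $\theta^3-3\theta+1=0$. Since $f'(x)=2(x^3-3x+1)/(1+x)^2$, the maximum of $f$ on $[0,1]$ is
$$c^*=f(\theta)=3(1-\theta)^2-1 .$$
Let $c_d$ be the largest of $1/4$ and the numbers $f(2k/\ell)$, where $k,\ell$ are positive integers with $2k<\ell\le d$. Then $c_6=5/18$ and $c_d\uparrow c^*$. Put $\delta_n=2(\log_2n+4)/n$.

**Theorem 4.1** *For every $\lambda>0$, $d\ge2$, $n\ge2$ and every strategy $\mathbf B$,*
$$\bar R_n(\mathbf B)\ge(c_d-\delta_n)\lambda\rho^2 .$$

The proof uses only finite-valued markets, and only single assets as competitors.

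Both of our strategies use exponential weights. Given a positive probability vector $(\pi_i)$, gains $|g_t^i|\le M$ and a number $\Lambda>0$, define probability vectors $(w_t^i)$ by
$$w_t^i\ \propto\ \pi_i\exp\Big(\eta_t\sum_{s<t}g_s^i\Big),\qquad \eta_t=\frac1M\sqrt{\frac\Lambda t}. \tag{4.1}$$

Let $z_0=1/(1+\theta)$ and $h_0=\theta(2-\theta)z_0$. Let $h$ be the odd function on $[-1,1]$ with
$$h(z)=h_0+(1-\theta)(z-z_0)+\beta(z-z_0)^2,\qquad 0\le z\le1. \tag{4.2}$$
Here $\beta=1/5$ for $z\ge z_0$. For $z<z_0$ we take the value $\beta=0.10606\ldots$ that makes $h(0)=0$. The function $h$ is increasing and $|h|<1$.

The strategy $\mathbf B^{\rm mm}$ uses the weights (4.1) on the $d$ assets as its portfolio, with $\pi_j=1/d$, $\Lambda=\log d$, $M=\rho(1+2\lambda\rho)$ and
$$g_t^j=\big(\rho-2\lambda\rho^2h(\langle\mathbf b_t,\xi_t\rangle)\big)\,\xi_t^{(j)} .$$
It needs $O(d)$ operations per period and estimates no variances.

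**Theorem 4.2** *For every $\lambda>0$ and every process satisfying (2.1), stationary or not,*
$$\mathbb ER_n(\mathbf B^{\rm mm})\le c^*\lambda\rho^2+5\rho(1+2\lambda\rho)\sqrt{\frac{\log d}n},$$
*and $\limsup_nR_n(\mathbf B^{\rm mm})\le c^*\lambda\rho^2$ almost surely.*

**Remark 4.3** Together the two theorems give
$$\inf_{\mathbf B}\bar R_n(\mathbf B)\to c^*\lambda\rho^2\qquad\text{as } d\to\infty,\quad \frac{\log d}{n}\to0 .$$

**Remark 4.4** The constant also has a purely probabilistic meaning. For $|Y|\le1$ and any $\sigma$-fields $\mathcal F,\mathcal G$,
$$\mathbb E\operatorname{Var}\big(\mathbb E(Y|\mathcal F)\,\big|\,\mathcal G\big)\le\mathbb E\operatorname{Var}(Y|\mathcal G)+c^* .$$
Indeed, apply Lemma 7.3 conditionally on $\mathcal G$ with $Z=\mathbb E(Y|\mathcal F)$, and use $\mathbb E\{h(Z)(Y-Z)\}=0$. The examples in the proof of Theorem 4.1 show that $c^*$ cannot be lowered. Extremal problems of a similar kind for two conditional expectations are discussed in [3].

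## 5 Universally consistent strategies

The next theorem shows that learning i.i.d. markets well increases the worst-case regret.

**Theorem 5.1** *Let $d\ge2$, $0<\lambda\rho\le1$ and $0\le\alpha\le1$. Suppose that $\limsup_n\mathbb EG_n(\mathbf B)\le\alpha\lambda\rho^2$ on every i.i.d. market satisfying (2.1). Then*
$$\liminf_{n\to\infty}\bar R_n(\mathbf B)\ge\frac{(1-\sqrt\alpha)^2}2\,\lambda\rho^2 .$$
*In particular, every universally consistent strategy has $\liminf_n\bar R_n(\mathbf B)\ge\lambda\rho^2/2$.*

For $\lambda<1/2$, the range of the theorems of [11], the condition $\lambda\rho\le1$ holds whenever $a\ge1/4$.

We now construct a consistent strategy attaining $1/2$. An *expert* is a continuous map from the last $k$ market vectors to $\Delta_d\times[-1,1]$. It proposes a portfolio and a forecast of that portfolio's normalized return. Observations before time 1 are replaced by $(\bar x,\dots,\bar x)$.

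Take a countable family of experts that is uniformly dense for each $k$ and contains the constants $(\mathbf e_j,0)$. Give each of these $d$ constants prior weight $1/(2d)$, and every other expert a positive weight. If expert $i$ proposes $(\mathbf b_t^i,v_t^i)$, put
$$(\mathbf b_t,v_t)=\sum_iw_t^i\,(\mathbf b_t^i,v_t^i).$$
The weights are those of (4.1), with $\Lambda=\log(2d)$, $M=\rho(1+8\lambda\rho)$ and
$$g_t^i=\rho\langle\mathbf b_t^i,\xi_t\rangle-2\lambda\rho^2\big(\langle\mathbf b_t,\xi_t\rangle-v_t\big)\big(\langle\mathbf b_t^i,\xi_t\rangle-v_t^i\big).$$
Call the resulting strategy $\mathbf B^{\rm u}$.

**Theorem 5.2** *For every $\lambda>0$ the strategy $\mathbf B^{\rm u}$ is universally consistent. For every process satisfying (2.1), stationary or not,*
$$\mathbb ER_n(\mathbf B^{\rm u})\le\frac{\lambda\rho^2}2+5\rho(1+8\lambda\rho)\sqrt{\frac{\log(2d)}n}.$$

Consistency also determines the growth rate.

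**Proposition 5.3** *Assume (2.1) and $\lambda>0$. If $G_n(\mathbf B)\to0$ almost surely, then*
$$\frac1n\log\frac{S_n(\mathbf B)}{S_n(\mathbf B_\lambda^*)}\to0\qquad\text{a.s.}$$

**Remark 5.4** We have $(1-\sqrt{0.064})^2/2>c^*$. Hence, if $\lambda\rho\le1$, any strategy with $\limsup_n\bar R_n\le c^*\lambda\rho^2$ has $\limsup_n\mathbb EG_n>0.064\,\lambda\rho^2$ on some i.i.d. market.

**Remark 5.5** The kernel-based strategy of [11] cannot replace $\mathbf B^{\rm u}$, because it weights its experts by wealth. Suppose that its prior satisfies $q_{k,1}=e^{-o(k)}$ and that an expert without matches holds the uniform portfolio. Expert $(n,1)$ has no matches up to time $n$, so the mixture has at least the growth rate of the uniform portfolio.

Now take cash and one stock whose price relatives are i.i.d. and uniform on $\{a,1/a\}$. The uniform portfolio is the unique log-optimal one. The Markowitz-type weight of the stock is $\min\{1,1/(2\lambda(1+\bar x))\}$. Unless $\lambda=1/(1+\bar x)$, the mixture therefore grows strictly faster than $\mathbf B_\lambda^*$, and by Proposition 5.3 it is not consistent for the utility. This does not contradict Theorem 5.1 of [11], which is only a lower bound on growth.

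## 6 Numerical values

Table 6.1 lists the asymptotic bounds on the worst-case regret.

| $d$ | Lower bound $c_d$ | Upper bound $c^*$ | Best consistent strategy ($\lambda\rho\le1$) |
|---|---|---|---|
| 2 | $1/4=0.2500000$ | $0.2780661$ | $1/2$ |
| 5 | $48/175\approx0.2742857$ | $0.2780661$ | $1/2$ |
| 6 | $5/18\approx0.2777778$ | $0.2780661$ | $1/2$ |
| 23 | $4560/16399\approx0.2780657$ | $0.2780661$ | $1/2$ |

**Table 6.1** Regret per period in units of $\lambda\rho^2$.

We do not determine the exact minimax constant for fixed $d$, or the best constant for consistent strategies when $\lambda\rho>1$. We also do not claim that Theorem 5.1 is sharp for $\alpha>0$.

## 7 Proofs

We use two standard lemmas, followed by one lemma for the upper bounds and one for the lower bounds.

**Lemma 7.1** (Breiman [2]) *Let $\mathbf X$ be stationary and ergodic, with shift $T$. If the measurable functions $f_t$ are uniformly bounded and $f_t(\mathbf X)\to0$ a.s., then $n^{-1}\sum_{t\le n}f_t(T^t\mathbf X)\to0$ a.s.*

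**Lemma 7.2** *In (4.1), let $g_t^i$ be a function of $\mathbf X_1^t$, and put $\tilde g_t^i=g_t^i-\sum_kw_t^kg_t^k$. Then for every $i$,*
$$\limsup_n\frac1n\sum_{t\le n}\mathbb E_t\tilde g_t^i\le0\qquad\text{a.s.}$$
*If $I$ is a nonempty set of indices with $\pi_i\ge e^{-\Lambda}$, then*
$$\mathbb E\max_{i\in I}\frac1n\sum_{t\le n}\mathbb E_t\tilde g_t^i\le5M\sqrt{\Lambda/n}.$$

*Proof.* Let $\Phi_t(\eta)=\eta^{-1}\log\sum_i\pi_i\exp(\eta\sum_{s\le t}g_s^i)$, which is nondecreasing in $\eta$. Hoeffding's lemma gives
$$\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)\le\sum_kw_t^kg_t^k+\eta_tM^2/2 .$$
Sum over $t$, using that $\eta_t$ decreases and that $\Phi_n(\eta_n)\ge\sum_{t\le n}g_t^i+\eta_n^{-1}\log\pi_i$. This yields
$$\sum_{t\le n}\tilde g_t^i\le M\sqrt n\left(\frac{\log(1/\pi_i)}{\sqrt\Lambda}+\sqrt\Lambda\right).$$
The first claim follows from the strong law for bounded martingale differences.

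For $i\in I$ the right side is at most $2M\sqrt{n\Lambda}$. Since $|\tilde g_t^i|\le2M$ and $|I|\le e^\Lambda$, the Hoeffding–Azuma bound gives
$$\mathbb E\max_{i\in I}\sum_{t\le n}(\mathbb E_t\tilde g_t^i-\tilde g_t^i)\le2M\sqrt{2n\Lambda}.$$
Finally, $2+2\sqrt2<5$. ∎

**Lemma 7.3** *For all random variables $Y,Z$ with values in $[-1,1]$,*
$$\operatorname{Var}Z-\operatorname{Var}Y+2\,\mathbb E\{h(Z)(Y-Z)\}\le c^* .$$

*Proof.* We construct a function $m$ such that
$$F:=(z-m(\mu))^2-(y-\mu)^2+2h(z)(y-z)\le c^*\qquad\text{for all }y,z,\mu\in[-1,1]. \tag{7.1}$$
The lemma follows by taking $\mu=\mathbb EY$ and integrating, since $\operatorname{Var}Z\le\mathbb E(Z-m(\mu))^2$.

Put
$$w=\theta z_0,\qquad L=(2-\theta)z_0,\qquad m_0=(1-\theta)z_0,\qquad\mu_0=1-\theta w.$$
Numerically, $z_0=0.74222\ldots$, $w=0.25777\ldots$, $L=1.22668\ldots$ and $\mu_0=0.91047\ldots$. The definitions give
$$z_0+m_0=L,\qquad z_0-m_0=1-z_0=w,\qquad \mu_0-m_0=h_0=\theta L=(2-\theta)w .$$
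The equation $\theta^3-3\theta+1=0$ gives
$$L^2(1-2\theta-\theta^2)=w^2(5-2\theta-\theta^2)=c^* . \tag{7.2}$$

Let $m$ be the odd function with
$$m(\mu)=m_0+\theta(\mu-\mu_0)-\gamma(\mu-\mu_0)^2,\qquad0\le\mu\le1.$$
Here $\gamma=1/2$ for $\mu\ge\mu_0$. For $\mu<\mu_0$ we take the value $\gamma=0.20296\ldots$ that makes $m(0)=0$. On $[0,1]$ the function $m$ is strictly increasing and concave.

Changing the signs of $y,z,\mu$ together leaves $F$ unchanged. We may thus assume $z\ge0$, so that $h=h(z)\in[0,1)$. Set
$$s=z-z_0,\qquad r=|\mu|-\mu_0,\qquad p=\theta-\beta s,\qquad q=\theta-\gamma r.$$
Then $h=h_0+(1-p)s$ and $m(|\mu|)=m_0+qr$. We have $-0.75\le s\le0.26$, $r\le0.09$, and the following bounds.

| Region | Slope | Curvature |
|---|---|---|
| $s<0$ | $0.347\le p\le0.427$ | $2L\beta\ge0.2602$ |
| $s\ge0$ | $0.295\le p\le0.348$ | $2L\beta\ge0.4906$ |
| $r<0$ | $0.347\le q\le0.533$ | $2L\gamma\ge0.4979$ |
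| $r\ge0$ | $0.302\le q\le0.348$ | $2L\gamma\ge1.2266$ |

As a function of $y\in\mathbb R$, $F$ is concave with maximum at $y=\mu+h$. We distinguish three cases.

*Case 1: $\mu\le0$.* Maximizing over all real $y$ gives
$$F\le F_1:=(z+m(|\mu|))^2+h^2-2h(z+|\mu|).$$
Substitute $z+m(|\mu|)=L+s+qr$ and $z+|\mu|=L+h_0+s+r$. By (7.2),
$$c^*-F_1=(2L\beta-p^2)s^2+(2L\gamma-q^2)r^2+2(1-p-q)sr .$$
All three coefficients are positive, which settles the case $sr\ge0$. For $sr<0$ it suffices to show
$$(2L\beta-p^2)(2L\gamma-q^2)\ge(1-p-q)^2 .$$
If $s<0<r$, this follows from
$$1.1\,(0.26-p^2)\ge(0.698-p)^2,\qquad0.347\le p\le0.427.$$
If $r<0<s$, it follows from
$$0.369\,(0.497-q^2)\ge(0.705-q)^2,\qquad0.347\le q\le0.533.$$
In both displays the difference of the two sides is concave and exceeds $0.01$ at both endpoints. Hence $F_1\le c^*$.

*Case 2: $\mu\ge1-h$.* The maximum over $y\le1$ is attained at $y=1$, so
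$$F\le F_2:=(z-m(\mu))^2-(1-\mu)^2+2h(1-z).$$
Substitute $z-m(\mu)=w+s-qr$, $1-\mu=\theta w-r$ and $1-z=w-s$. By (7.2),
$$c^*-F_2=As^2+Br^2+2qsr,\qquad A=1-2p-2w\beta,\quad B=1-q^2-2w\gamma .$$
The coefficients satisfy
$$A\ge\begin{cases}0.25-0.213|s|,&s<0,\\0.2+0.4s,&s\ge0,\end{cases}\qquad
B\ge\begin{cases}0.895-q^2\ge0.61,&r<0,\\0.62,&r\ge0.\end{cases}$$
They are positive, which again settles $sr\ge0$.

Let $s<0<r$ and $\tau=|s|$. Then
$$c^*-F_2\ge(0.25-0.213\tau)\tau^2+0.62r^2-0.696\,\tau r .$$
For $\tau\le0.2$ this is nonnegative, because $0.207\cdot0.62>0.348^2$. For $\tau\ge0.2$ it decreases in $r\in[0,0.09]$, so it is at least
$$P(\tau)=0.25\tau^2-0.213\tau^3-0.063\tau+0.005 .$$
The derivative $P'$ is concave and $P'(0.2)>0$. Thus the minimum of $P$ on $[0.2,0.75]$ is at an endpoint, and there $P(0.2)>0.0006$ and $P(0.75)>0.008$.

Let $r<0<s$. If $|r|\ge1.75s$, then $B|r|\ge1.067s\ge2qs$, which suffices. Otherwise $q\le0.348+0.36s$, and $AB\ge q^2$ follows from
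$$(0.348+0.36s)^2(1.2+0.4s)\le0.895\,(0.2+0.4s),\qquad0\le s\le0.26 .$$
The left side is convex and the right side is linear. At the two endpoints the left side is below $0.146$ and $0.255$, while the right side is at least $0.179$ and $0.272$. Hence $F_2\le c^*$.

*Case 3: $0\le\mu\le1-h$.* Maximizing over all real $y$ gives
$$F\le F_3:=(z-m(\mu))^2+h^2+2h(\mu-z).$$
Fix $z$ and use $m=m(\mu)$ as the variable. The inverse function $\mu(m)$ is convex and $h\ge0$, so $F_3$ is convex in $m$. Its maximum is therefore attained at $\mu=0$, where $F_3=F_1$, or at $\mu=1-h$, where $F_3=F_2$. This proves (7.1). ∎

**Lemma 7.4** *Let $\xi$ take finitely many values in $[-1,1]^d$. Suppose that $\sigma=\operatorname{sign}\xi^{(i)}$ is uniform on $\{-1,1\}$. Put*
$$V_i(\mathbf b)=\mathbb E\operatorname{Var}(\langle\mathbf b,\xi\rangle\mid\sigma),\qquad
D_i(\mathbf b)=\rho\langle\mathbf e_i-\mathbf b,\mathbb E\xi\rangle+\lambda\rho^2\big(V_i(\mathbf b)-V_i(\mathbf e_i)\big).$$
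*Let $Q$ be the market in which the $\xi_t$ are independent copies of $\xi$. Then for every strategy and every $n\ge2$,*
$$\bar R_n(\mathbf B)\ge\mathbb E_Q\frac1n\sum_{t\le n}D_i(\mathbf b_t)-\lambda\rho^2\delta_n .$$

*Proof.* Choose a prime $N$ with $n<N\le2n$. For a pattern $\omega\in\{-1,1\}^{\mathbb Z_N}$ define a market $P_\omega$ as follows. Draw a uniform phase $\varphi\in\mathbb Z_N$ and put $\sigma_t=\omega(\varphi+t)$. Given $\varphi$, draw the $\xi_t$ independently, each from the law of $\xi$ conditioned on $\sigma=\sigma_t$. This market is a factor of the product of a cyclic rotation and an i.i.d. sequence, so it is stationary and ergodic.

Now choose $\omega$ uniformly. We bound from below the average over $\omega$ of the expected regret against $\mathbf e_i$. Since $n<N$, the signs $\sigma_1,\dots,\sigma_n$ are independent and fair under this average, so $\mathbf X_1^n$ has law $Q$. By the tower property, the mean term of $u_t(\mathbf e_i)-u_t(\mathbf b_t)$ has average $\rho\,\mathbb E_Q\langle\mathbf e_i-\mathbf b_t,\mathbb E\xi\rangle$.

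For the variance term, let $A_t$ be the event that $\varphi$ is the only phase of $\omega$ compatible with the observed signs $\sigma_1,\dots,\sigma_{t-1}$. On $A_t$, the $P_\omega$-conditional law of $\xi_t$ given the past is the law of $\xi$ given $\sigma=\sigma_t$. Using this law also outside $A_t$ changes the variance term by at most $2\lambda\rho^2\mathbf 1_{A_t^c}$. After this change its average is $\lambda\rho^2\,\mathbb E_Q\{V_i(\mathbf b_t)-V_i(\mathbf e_i)\}$, because $\sigma_t$ is independent of $\mathbf b_t$ under $Q$.

It remains to bound $\mathbb P(A_t^c)$. A phase $\varphi+k$ with $k\ne0$ is compatible only if $\omega(\varphi+s)=\omega(\varphi+s+k)$ for $1\le s<t$. As $N$ is prime, these $t-1$ pairs form a proper subset of the edges of an $N$-cycle. The equalities therefore hold with probability $2^{-(t-1)}$. Consequently,
$$\sum_{t\le n}\mathbb P(A_t^c)\le\sum_{j\ge0}\min\{1,N2^{-j}\}\le\log_2N+3\le\log_2n+4 .$$
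Some $\omega$ attains at least the average, which proves the lemma. ∎

**Proof of Theorem 4.1.** Fix $2k<\ell\le d$, and put $x=2k/\ell$ and $y=(1-x)/(1+x)$. Assets beyond the $\ell$-th will be copies of the $\ell$-th, so every portfolio acts as a portfolio in $\Delta_\ell$.

Let $S$ be a fair sign, and let $J$ be an independent uniform $k$-element subset of $\{1,\dots,\ell\}$. Define
$$\xi^{(j)}=\begin{cases}S,&j\notin J,\\-yS,&j\in J.\end{cases}$$
Then $\mathbb E\xi=0$, and Lemma 7.4 applies to every $i\le\ell$. The function $\ell^{-1}\sum_{i\le\ell}D_i$ is convex and invariant under permutations. It is therefore minimized on $\Delta_\ell$ by the uniform portfolio, whose normalized return is
$$Z=S\Big(1-\frac x2(1+y)\Big)=\frac S{1+x}.$$

Given $\xi^{(i)}>0$, the pair $(\xi^{(i)},S)$ equals $(1,1)$ with probability $1-x/2$ and $(y,-1)$ with probability $x/2$. The case $\xi^{(i)}<0$ is symmetric. Hence the minimum of $\ell^{-1}\sum_iD_i$ is
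$$\lambda\rho^2\,\frac x2\Big(1-\frac x2\Big)\left(\frac4{(1+x)^2}-(1-y)^2\right)=\lambda\rho^2f(x).$$
Averaging the bounds of Lemma 7.4 over $i$ gives $\bar R_n(\mathbf B)\ge(f(x)-\delta_n)\lambda\rho^2$.

For the constant $1/4$, use two independent fair signs instead. Then
$$\frac{D_1(\mathbf b)+D_2(\mathbf b)}2=\lambda\rho^2\,\frac{(b^{(1)})^2+(b^{(2)})^2}2\ge\frac{\lambda\rho^2}4 . \qquad ∎$$

**Proof of Theorem 4.2.** For $\mathbf b\in\Delta_d$ put $Y=\langle\mathbf b,\xi_t\rangle$ and $Z=\langle\mathbf b_t,\xi_t\rangle$. Applying Lemma 7.3 to the conditional law given the past, we obtain
$$\begin{aligned}u_t(\mathbf b)-u_t(\mathbf b_t)&=\rho\,\mathbb E_t(Y-Z)+\lambda\rho^2(\operatorname{Var}_tZ-\operatorname{Var}_tY)\\&\le c^*\lambda\rho^2+\mathbb E_t\big\{(\rho-2\lambda\rho^2h(Z))(Y-Z)\big\}\\&=c^*\lambda\rho^2+\sum_jb^{(j)}\,\mathbb E_t\tilde g_t^j .\end{aligned}$$
Thus $R_n\le c^*\lambda\rho^2+\max_jn^{-1}\sum_{t\le n}\mathbb E_t\tilde g_t^j$. Lemma 7.2 gives both claims. ∎

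**Proof of Theorem 5.1.** Put $\kappa=(1-\sqrt\alpha)/2$. Let $\xi^{(1)}$ be a fair sign, and let $\xi^{(j)}=-2\lambda\rho\kappa$ for $j\ge2$. These constants lie in $[-1,1]$ because $\lambda\rho\le1$. On the corresponding i.i.d. market $Q$,
$$u_t(\mathbf b_t^*)-u_t(\mathbf b)=\lambda\rho^2(b^{(1)}-\kappa)^2 .$$
The hypothesis and the Cauchy–Schwarz inequality give
$$\limsup_n\mathbb E_Q\frac1n\sum_{t\le n}b_t^{(1)}\le\kappa+\sqrt\alpha=1-\kappa .$$
In Lemma 7.4 with $i=1$ we have $V_1=0$ and $D_1(\mathbf b)=2\lambda\rho^2\kappa(1-b^{(1)})$. Therefore $\liminf_n\bar R_n(\mathbf B)\ge2\kappa^2\lambda\rho^2$, as claimed. A universally consistent strategy satisfies the hypothesis with $\alpha=0$, by bounded convergence. ∎

**Proof of Theorem 5.2.** Let $(\mathbf b,v)\in\Delta_d\times[-1,1]$ be any function of the past. Put $Y=\langle\mathbf b,\xi_t\rangle$, $Z=\langle\mathbf b_t,\xi_t\rangle$, $e=Z-v_t$ and
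$$\tilde g_t(\mathbf b,v)=\rho(Y-Z)-2\lambda\rho^2e\,(Y-v-e).$$
This expression is affine in $(\mathbf b,v)$ and equals $\tilde g_t^i$ at the proposal of expert $i$. Writing $\bar e=\mathbb E_te$, we have
$$\begin{aligned}u_t(\mathbf b)-u_t(\mathbf b_t)-\mathbb E_t\tilde g_t(\mathbf b,v)
&=\lambda\rho^2\big(-\operatorname{Var}_t(Y-Z)+2\bar e\,(\mathbb E_tY-v-\bar e)\big)\\
&\le\frac{\lambda\rho^2}2(\mathbb E_tY-v)^2 .\end{aligned} \tag{7.3}$$
For constant $\mathbf b$ and $v=0$ the last term is at most $\lambda\rho^2/2$. Moreover $\tilde g_t(\mathbf b,0)=\sum_jb^{(j)}\tilde g_t(\mathbf e_j,0)$. Lemma 7.2 now gives the regret bound.

For consistency, let the market be stationary and ergodic, extended to negative times. By (7.3) and Lemma 7.2, for each expert $i$, almost surely
$$\limsup_nG_n\le\limsup_n\frac1n\sum_{t\le n}H_t^i,$$
where
$$H_t^i=\max_{\mathbf b}u_t(\mathbf b)-u_t(\mathbf b_t^i)+\frac{\lambda\rho^2}2\big(\mathbb E_t\langle\mathbf b_t^i,\xi_t\rangle-v_t^i\big)^2 .$$

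The quantity $H_t^i$ is a Lipschitz function of the expert's proposal and of the first two conditional moments of $\xi_t$. Let $\hat H_t^i$ be the same quantity computed from the infinite past. By martingale convergence and Lemma 7.1, the average absolute difference between the two versions of the moments tends to zero. The ergodic theorem then gives
$$\limsup_nG_n\le\inf_i\mathbb E\hat H_0^i\qquad\text{a.s.}$$

Let $\mathbf b^\circ$ be a measurable maximizer of the utility at time 0 given the infinite past. Let $v^\circ$ be its normalized conditional mean return. For a constant $C$,
$$\hat H_0^i\le C\,\|(\mathbf b_0^i,v_0^i)-(\mathbf b^\circ,v^\circ)\| .$$
The conditional expectations of $(\mathbf b^\circ,v^\circ)$ given $\mathbf X_{-k}^{-1}$ converge to it in $L^1$. Each takes values in the compact convex set $\Delta_d\times[-1,1]$, and is thus an $L^1$ limit of continuous maps into that set. By the density of the experts, $\inf_i\mathbb E\hat H_0^i=0$. Since $G_n\ge0$, the strategy is consistent. ∎

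**Proof of Proposition 5.3.** Put $\Gamma_t=u_t(\mathbf b_t^*)-u_t(\mathbf b_t)$ and $U_t=\langle\mathbf b_t^*-\mathbf b_t,\xi_t\rangle$. First-order optimality of $\mathbf b_t^*$ for the quadratic function $u_t$ gives
$$\lambda\rho^2\operatorname{Var}_tU_t\le\Gamma_t .$$
The normalized conditional variances of the two portfolios differ by at most $2\sqrt{\operatorname{Var}_tU_t}$. Hence
$$\rho\,|\mathbb E_tU_t|\le\Gamma_t+2\lambda\rho^2\sqrt{\operatorname{Var}_tU_t}.$$
The averages of $\Gamma_t$ tend to zero, so by the Cauchy–Schwarz inequality those of $\mathbb E_t|U_t|$ do too. By the martingale strong law the same holds for $|U_t|$. Finally, (2.1) gives
$$\big|\log\langle\mathbf b_t^*,\mathbf X_t\rangle-\log\langle\mathbf b_t,\mathbf X_t\rangle\big|\le\frac\rho a\,|U_t| . \qquad ∎$$
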